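# Existence of a Cross Section with Prescribed Deflection for a Fluid-Cable Interaction Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does a cable bend in the direction of the wind? We ask this question for the model of Murea and Maday: a clamped beam of constant cross section in a three-dimensional exterior Stokes flow. The wind is uniform, transverse and weak.

If the cross section is small compared with the span, the answer is yes, whatever its shape. If wide cross sections are allowed, the only restriction which survives is the symmetry about midspan. Up to a positive factor, every symmetric clamped first order response can be approximated in $C^2$, for all wind directions at once. Finitely many independent continuous linear measurements of the response can be prescribed exactly.

In particular, there is a simply connected cross section with analytic boundary for which the whole cable bends into every sufficiently weak transverse wind.

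**AMS Mathematics Subject Classification.** 74F10, 76D07, 49Q10, 35B27

**Key words.** fluid-structure interaction, Stokes equations, clamped beam, shape design, skin friction, homogenization

## 1 Introduction

Murea and Maday [13] model a cable in the wind as a clamped beam carrying translated copies of a cross section $S$. The cable is surrounded by a steady Stokes flow and its two end faces are fixed. Any bounded connected Lipschitz domain is admitted as $S$. They prove that a least squares form of the coupled problem has a solution.

Exact equilibria for small data are known for several related models: elastic solids [6], [7], a beam crossing a wind tunnel [3] and a beam bounding a channel [11]. These works concern existence, uniqueness and dependence on the data.

We ask in which direction the cable moves, and more generally which deflections can be produced by the choice of $S$. The expected answer is that it moves downwind. Indeed, the total drag of a body in a uniform Stokes stream is positive, all the sections of the cable are identical, and a clamped beam under a positive load has a positive displacement.

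This expectation is correct for thin cables (Proposition 2), as slender body theory predicts. In general it is false. To first order, the displacement in a wind $U$ is $Z_S(x_1)U$, where $Z_S$ is a matrix function which is clamped at the ends and symmetric about midspan.

Our purpose is to prove that the positive multiples of the functions $Z_S$ are dense among all such functions, and that $Z_S$ can take arbitrary values at finitely many interior points of a half span (Theorem 1). A cable which bends into every weak wind is a particular case (Corollary 1). The sections we construct are much wider than the span.

The construction has two parts. A cascade of small holes turns the skin friction on a flat plate in any desired direction (Section 4). Narrow slits then transmit this friction from the end faces to the lateral surface, with a distribution along the span which we can choose (Sections 5 and 6).

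## 2 Notations

By a choice of units, the viscosity and the bending stiffness are equal to one and the span is $I=\,]-1,1[$. We write $x=(x_1,y)$ with $y=(x_2,x_3)$, and identify $\mathbb R^2$ with $\{0\}\times\mathbb R^2$. We set $(a\otimes b)z=(b\cdot z)a$. The signs of $\nabla_y^\perp$ and $\wedge$ are chosen so that $\nabla_y^\perp(a\wedge y)=a$. Functions of $H^1_0(I)$ are extended by zero.

A *cross section* is a non-empty, bounded, connected open set $S\subset\mathbb R^2$ with Lipschitz boundary. Translating $S$ has no effect on what follows. For a displacement $u\in H^2_0(I)^2$, the cable and the fluid occupy
$$K_u=\{x;\ |x_1|\le1,\ y-u(x_1)\in\overline S\},\qquad \Omega_u=\mathbb R^3\setminus K_u .$$

Let $W^1$ be the space of $L^6$ functions with gradient in $L^2$. Let $\mathcal V$ be the space of divergence free fields in $W^1(\mathbb R^3)^3$, with
$$(v,w)=\int_{\mathbb R^3}\nabla v:\nabla w\,dx,\qquad |w|_1=(w,w)^{1/2}.$$

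We denote by $G:H^{-1}(I)\to H^3(I)\cap H^2_0(I)$ the inverse of $d^4/dx_1^4$. It is compact with values in $C^2(\overline I)$. Finally,
$$\mathcal X=\{Z\in C^2(\overline I;\mathbb R^{2\times2});\ Z(-x_1)=Z(x_1),\ Z(1)=Z'(1)=0\}$$
is equipped with the $C^2$ norm. Every $C^2$ function $Y$ which is clamped at $\pm1$ satisfies
$$|Y(x_1)|\le \|Y''\|_\infty(1-x_1^2)^2. \tag{2.1}$$

## 3 Variational formulation for the cable in a weak wind

In the equations of [13] the fluid is at rest at infinity. We introduce the wind as a velocity $U\in\mathbb R^2$ at infinity. We impose both coupling conditions exactly and apply no other force.

Let $w$ be the element of $\mathcal V$ of least norm which equals $U$ on $K_u$. The fluid velocity is $v=U-w$. The domain $\Omega_u$ is a connected Lipschitz exterior domain, so the divergence maps $W^1_0(\Omega_u)^3$ onto $L^2(\Omega_u)$ [5, Section III.3]. Hence there is a unique $p\in L^2(\Omega_u)$ with $-\Delta w+\nabla p=0$ in $\Omega_u$.

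The load on the cable is the element $F(u)$ of $H^{-1}(I)^{2\times2}$ defined by
$$\langle F(u)U,\psi\rangle=\int_{\Omega_u}(\nabla w-p\,\mathrm{Id}):\nabla\Phi\,dx,\qquad \psi\in H^1_0(I)^2, \tag{3.1}$$
where $\Phi\in W^1(\mathbb R^3)^3$ is any field equal to $\psi(x_1)$ on $K_u$. This is the weak form of the load $-D\widehat\lambda$ of [13]. When $\Phi\in\mathcal V$, the right side is $(w,\Phi)$.

An *equilibrium* is a solution $u\in H^2_0(I)^2$ of $u''''=F(u)U$. We set
$$F_S=F(0),\qquad Z_S=GF_S .$$
By reflection in the plane $x_1=0$, the distribution $F_S$ is even, so $Z_S\in\mathcal X$.

Take $\Phi=\chi(y/R)\psi(x_1)$ in (3.1), where $\chi\in C_c^\infty(\mathbb R^2)$ equals one near $0$. The field $\nabla_y\Phi$ is bounded in $L^2$ and its support goes to infinity with $R$. Since $\psi\cdot e_1=0$, we obtain
$$\langle F_SU,\psi\rangle=\lim_{R\to\infty}\int\chi(y/R)\,\partial_1w\cdot\psi'(x_1)\,dx. \tag{3.2}$$

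**Lemma 1** *Fix $S$. Let $T$ be a $C^1$ diffeomorphism of $\mathbb R^3$ preserving $x_1$, with $\|\nabla T-\mathrm{Id}\|_\infty$ small. The load (3.1) of the body $T(K_0)$ is a Lipschitz function of $\nabla T\in L^\infty$, with values in $H^{-1}(I)^{2\times2}$.*

**Proof.** Transport the mixed Stokes problem and the integral (3.1) to $\Omega_0$. The boundary values $U$ and $\psi(x_1)$ are unchanged, and the coefficients are smooth functions of $\nabla T$. For $\nabla T=\mathrm{Id}$, the mixed operator is an isomorphism from $W^1_0(\Omega_0)^3\times L^2(\Omega_0)$ onto its dual. The conclusion follows from the Neumann series. $\square$

**Proposition 1** *For every $S$ there are $r_0,U_0,C>0$ such that, for $|U|\le U_0$, there is exactly one equilibrium $u_U$ with $\|u_U\|_{H^2}\le r_0$. It satisfies*
$$\|u_U-Z_SU\|_{C^2}\le C|U|^2. \tag{3.3}$$

**Proof.** Apply Lemma 1 to the transformation $T_u(x)=(x_1,y+u(x_1))$ of [13]. For small $U$, the map $u\mapsto GF(u)U$ is a contraction of a fixed small ball of $H^2_0(I)^2$. Its fixed point is $O(|U|)$, and $u_U-Z_SU=G(F(u_U)-F(0))U$. $\square$

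We first treat thin cables. The coefficient below is that of resistive force theory [2], [8]. We include a proof in order to have uniformity with respect to the shape.

**Proposition 2** *Let $\ell=\log(1/\operatorname{diam}S)$. As $\ell\to\infty$, uniformly with respect to $S$,*
$$\ell Z_S\to\frac\pi6(1-x_1^2)^2\,\mathrm{Id}\quad\text{in }\mathcal X .$$
*Consequently, if $\operatorname{diam}S$ is smaller than an absolute constant, then $u_U\cdot U>0$ on $I$ for all sufficiently small $U\neq0$.*

**Proof.** We assume $0\in S$ and fix $U$ and $\psi\in H^1_0(I)^2$. Choose smooth functions $\sigma=\sigma_\ell$, equal to $0$ on $]-\infty,0]$ and to $1$ on $[1,\infty[$, with $0\le\sigma'\le2$, $|\sigma''|\le C\sqrt\ell$ and $\sigma'\to1$ on $]0,1[$. The field
$$\Phi=\nabla_y^\perp\Big(\sigma\big(\ell^{-1}\log(1/|y|)\big)\,\psi(x_1)\wedge y\Big)$$
belongs to $\mathcal V$ and equals $\psi$ for $|y|\le\operatorname{diam}S$. In polar coordinates,
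$$|\Phi|_1^2=\frac\pi\ell\|\psi\|_{L^2}^2\int_0^1\Big(2\sigma'-\frac{\sigma''}\ell\Big)^2+O(\ell^{-2})=\frac{4\pi}{\ell}\|\psi\|_{L^2}^2+o(\ell^{-1}).$$
Replacing $\psi$ by a compactly supported function equal to $U$ on $I$ gives a competitor for $w$. Thus $|w|_1^2\le C/\ell$.

Let $B$ be the disc $|y|<\frac12\operatorname{diam}S$ and let $f=\psi(x_1)1_B(y)/|B|$. Let $V\in\mathcal V$ be the convolution of $f$ with the Stokes kernel
$$\frac1{8\pi}\Big(\frac{\mathrm{Id}}{|x|}+\frac{x\otimes x}{|x|^3}\Big), \tag{3.4}$$
so that $(V,\varphi)=\int f\cdot\varphi$ for $\varphi\in\mathcal V$. Since $\psi$ is Hölder continuous,
$$\int\frac{\psi(x_1')}{|x-x'|}\,dx_1'=2\psi(x_1)\log\frac1{|y-y'|}+O(1).$$
The second term of (3.4) contributes $O(1)$ to $\int f\cdot V$, because $f\cdot e_1=0$. Therefore $|V|_1^2=\ell\|\psi\|_{L^2}^2/4\pi+O(1)$. Also $(V,\Phi)=\|\psi\|^2_{L^2}$. It follows that
$$|\Phi-4\pi V/\ell|_1^2=o(\ell^{-1}).$$

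As $S$ is connected, every circle of $B$ centered at $0$ meets $S$ in an arc. The Poincaré inequality on these circles gives $|B|^{-1}\int_B|w-U|^2dy\le C\int_B|\nabla w|^2dy$ for a.e. $x_1\in I$. Hence
$$\ell\,\langle F_SU,\psi\rangle=\ell\,(w,\Phi)=4\pi(w,V)+o(1)=4\pi\int_IU\cdot\psi+o(1).$$
So $\ell F_S\rightharpoonup4\pi\,\mathrm{Id}$ in $H^{-1}$ along any sequence of sections with $\ell\to\infty$. We conclude by the compactness of $G$, (2.1) and (3.3). $\square$

## 4 Skin friction on a perforated flat plate

A *plate* $P$ is the closed unit disc of $\mathbb R^2$ minus finitely many open discs, whose closures are disjoint and lie in the open unit disc. Let $w_P$ be the element of $\mathcal V$ of least norm with trace $U$ on $\{0\}\times P$. By reflection, its trace on the plane $x_1=0$ is tangential. We denote this trace by $g_P$. It belongs to $\mathcal H=\dot H^{1/2}(\mathbb R^2)^2\subset L^4(\mathbb R^2)^2$.

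We recall the solution of the half space problem [5, Section IV.3]. The Stokes extension of $g\in\mathcal H$ to $x_1>0$ is
$$\frac3{2\pi}\int_{\mathbb R^2}x_1\frac{(x-y')\otimes(x-y')}{|x-y'|^5}\,g(y')\,dy'. \tag{4.1}$$
Its Dirichlet integral is the quadratic form with Fourier symbol $|\xi|\,\mathrm{Id}+\xi\otimes\xi/|\xi|$. Equivalently, it is $E(g,g)$, where
$$E(g,\varphi)=\frac12\iint\big(g(y)-g(y')\big)\cdot k(y-y')\big(\varphi(y)-\varphi(y')\big)\,dy\,dy',\qquad k(y)=\frac{3\,y\otimes y}{2\pi|y|^5}. \tag{4.2}$$
The form $E$ is an equivalent scalar product on $\mathcal H$. The function $g_P$ minimizes $E(g,g)$ under the constraint $g=U$ on $P$. If $\Phi\in\mathcal V$ has tangential trace $\varphi$, then $(w_P,\Phi)=2E(g_P,\varphi)$.

The field $w_P$ and its pressure are smooth up to the interior of $P$ from either side. By (4.1), the skin friction there is
$$\tau(y)=-\partial_1w_P(0^+,y)=\int_{\mathbb R^2\setminus P}k(y-y')\big(U-g_P(y')\big)\,dy'. \tag{4.3}$$
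We write $\tau(y)=M_P(y)U$, with $M_P(y)\in\mathbb R^{2\times2}$. If $\varphi\in\mathcal H$ and $\varphi|_P$ has compact support in the interior of $P$, then
$$E(g_P,\varphi)=\int_P\tau\cdot\varphi\,dy. \tag{4.4}$$
Indeed, a cut-off splits $\varphi$ into two parts. One vanishes on $P$, and is orthogonal to $g_P$. The other is supported inside $P$, and (4.2), (4.3) apply to it.

For the full disc we have the classical formula
$$M_{\rm disc}(y)=\frac8{3\pi\sqrt{1-|y|^2}}\,\mathrm{Id}. \tag{4.5}$$
To check it, note that $(1-|y|^2)^{-1/2}$ belongs to $L^{4/3}$ and has integral $\pi$ on every chord. Polar coordinates about a point of the disc then show that the potential (3.4) of the density $2M_{\rm disc}U$ equals $U$ at that point.

We now compute the effect of one small hole. For $a\in\mathbb R^2$, let $q_a\in\mathcal H$ vanish outside the unit disc and satisfy $E(q_a,\varphi)=a\cdot\int\varphi$ for all $\varphi\in\mathcal H$ vanishing outside this disc. The matrix $a\mapsto\int q_a$ is symmetric positive definite and commutes with rotations. So it equals $c_0\mathrm{Id}$ with $c_0>0$.

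For a unit vector $\nu$ and $R>1$, define the matrix $N_\nu$ by
$$N_\nu a=a+\int k(R\nu+z)\,q_a(z)\,dz=a+\frac{3c_0}{2\pi R^3}\big(\nu\otimes\nu+O(R^{-1})\big)a .$$
It commutes with the reflection in the line $\mathbb R\nu$, and it rotates with $\nu$. We can therefore fix $R$ so large that
$$N_\nu=\alpha\,\nu\otimes\nu+\beta\,\nu^\perp\otimes\nu^\perp,\qquad\alpha>\beta>0, \tag{4.6}$$
with $\alpha,\beta$ independent of $\nu$. Let $H_\nu$ be the open disc of center $R\nu$ and radius one.

**Lemma 2** *Let $y_0$ be an interior point of a plate $P$, and let $P_\delta=P\setminus(y_0+\delta H_\nu)$. As $\delta\to0$,*
$$M_{P_\delta}(y_0)\to N_\nu M_P(y_0),$$
*and $M_{P_\delta}(y)\to M_P(y)$ at every other interior point $y$ of $P$.*

**Proof.** Translate $y_0$ to the origin. The function $q^\delta=g_P-g_{P_\delta}$ vanishes on $P_\delta$. By (4.4),
$$E(q^\delta,\varphi)=\int_{\delta H_\nu}\tau\cdot\varphi\quad\text{for all }\varphi\in\mathcal H\text{ vanishing on }P_\delta .$$
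Taking $\varphi=q^\delta$ and using $\mathcal H\subset L^4$, we get $\|q^\delta\|_{\mathcal H}\le C\delta^{3/2}$.

The functions $\widetilde q^{\,\delta}(z)=q^\delta(\delta z)/\delta$ are therefore bounded in $\mathcal H$. They vanish on $\delta^{-1}P\setminus H_\nu$. For $\varphi$ vanishing outside $H_\nu$, they satisfy $E(\widetilde q^{\,\delta},\varphi)=\int\tau(\delta z)\cdot\varphi(z)\,dz$. Hence they converge weakly to $q_{\tau(0)}(\cdot-R\nu)$.

By (4.3),
$$\big(M_{P_\delta}(y)-M_P(y)\big)U=\int_{(\mathbb R^2\setminus P)\cup\delta H_\nu}k(y-y')\,q^\delta(y')\,dy'.$$
The integral over $\mathbb R^2\setminus P$ is $O(\|q^\delta\|_{L^4})$. The same holds for the integral over $\delta H_\nu$ when $y\ne0$. When $y=0$, the latter equals $\int_{H_\nu}k\,\widetilde q^{\,\delta}$, which tends to $(N_\nu-\mathrm{Id})\tau(0)$. $\square$

**Proposition 3** *Let $y_1,\dots,y_m$ be distinct points of the open unit disc, let $A_1,\dots,A_m$ be $2\times2$ matrices of rank one, and let $\delta>0$. There are a plate $P$ containing these points in its interior and numbers $c_j>0$ such that*
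$$|c_jM_P(y_j)-A_j|<\delta,\qquad j=1,\dots,m .$$

**Proof.** Let $\mathcal C$ be the closure of the set of positive multiples of finite products of matrices $N_\nu$. Start from the disc, for which (4.5) holds, and apply Lemma 2 finitely many times. Each application multiplies one of the matrices $M_P(y_j)$ by a chosen $N_\nu$ and preserves the others, up to an arbitrarily small error. So it suffices to show that $A_j\in\mathcal C$.

The set $\mathcal C$ is stable under products. By (4.6), it contains $\nu\otimes\nu=\lim\alpha^{-n}N_\nu^n$. Given unit vectors $a,b$, choose unit vectors $\nu_0=b,\nu_1,\nu_2,\nu_3=a$ with consecutive angles at most $\pi/3$. Then
$$(\nu_3\otimes\nu_3)\cdots(\nu_0\otimes\nu_0)=\Big(\prod_{i=0}^2\nu_i\cdot\nu_{i+1}\Big)\,a\otimes b,$$
and the factor is positive. $\square$

**Remark.** The choice $A_1=-U\otimes U$ gives a flat plate, parallel to the stream, on an open part of which the skin friction points upstream.

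## 5 Periodic problem for an array of slits

Let $0<\theta<h$ and let $\{d,d^*\}=\{e_2,e_3\}$. The vector $d$ will be the direction of the slits. On the cylinder $\mathbb R\times(\mathbb R/h\mathbb Z)$, the coordinate $t$ corresponds to $e_1$ and the coordinate $s$ to $d^*$. The *wall* is the rectangle $[-1,1]\times[0,\theta]$.

Consider the fields $\varphi(t,s)\in\mathbb R^3$ which vanish on the wall, have finite Dirichlet integral and satisfy $\partial_t\varphi_1+\partial_s(\varphi\cdot d^*)=0$. Let $\psi\in H^1_0(I)^2$ be even. By the Lax-Milgram Theorem, there is a unique such field $W$ with
$$\int\nabla W:\nabla\varphi=-\int\psi'\cdot\partial_t\varphi\quad\text{for all such }\varphi. \tag{5.1}$$
The complement of the wall is connected and Lipschitz. So there is a periodic pressure $\Pi$, square integrable on bounded sets, with $-\Delta W+\nabla\Pi=\psi''$ outside the wall. By uniqueness, $W_1$ is odd in $t$, while $W_y=(W_2,W_3)$ and $\Pi$ are even.

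For $|t|>1$ we expand in Fourier series in $s$. Since the energy is finite, the nonzero modes decay exponentially and the zero modes are constant. The mean of $W_1$ is odd and independent of $t$, so it vanishes. We normalize $\Pi$ to vanish at infinity and extend it by zero to the wall. There are then $b\in\mathbb R^2$ and $\gamma>0$ such that
$$\int\exp(3\gamma|t|)\big(|W-b|^2+|\nabla W|^2+\Pi^2\big)\,dt\,ds<\infty. \tag{5.2}$$

The vector $b$ is the mean of $W$ on the circle $t=1$, so it depends continuously on $\psi$. The component $W\cdot d$ solves a scalar problem, decoupled from the other two components. Therefore
$$b=\langle\omega,\psi\cdot d\rangle\,d+\langle\omega^*,\psi\cdot d^*\rangle\,d^*, \tag{5.3}$$
where $\omega=\omega_{h,\theta}$ and $\omega^*=\omega^*_{h,\theta}$ are even elements of $H^{-1}(I)$.

**Lemma 3** *The distributions $\omega_{h,\theta}$, $0<\theta<h$, span a dense subspace of the even elements of $H^{-1}(I)$.*

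**Proof.** Let $\psi\in H^1_0(I)$ be scalar, even and annihilated by all $\omega_{h,\theta}$. We must show that $\psi=0$.

Fix $h$. For the Dirichlet product, the scalar solution $W^\theta$ of (5.1) is the orthogonal projection of $-\psi$ on the functions vanishing on the wall. As $\theta\downarrow0$ these spaces increase. Their union is dense in the space of functions with zero trace on the segment $[-1,1]\times\{0\}$. Thus $W^\theta$ converges to the projection $W^0$ on this space. The limit of $W^0$ at infinity, which is its mean on $t=1$, is therefore zero.

The function $W^0+\psi$ is harmonic outside the segment, has finite energy and equals $\psi$ on the segment. Put $\kappa=\pi/h$. The map $\zeta=\exp(2\kappa(t+is))$ sends the segment to $[\exp(-2\kappa),\exp(2\kappa)]$, and the singularities at $\zeta=0,\infty$ are removable. The harmonic measure of an interval seen from infinity is the arcsine law. Writing it in the variable $t$ and using that $\psi$ is even, we obtain
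$$0=\int_{-1}^1\frac{\kappa\cosh(\kappa t)\,\psi(t)\,dt}{\sqrt{\sinh\kappa(1-t)\,\sinh\kappa(1+t)}}=\int_{-1}^1H(\kappa t,\kappa)\frac{\psi(t)\,dt}{\sqrt{1-t^2}}\qquad\text{for all }\kappa>0,$$
where
$$H(X,Y)=\cosh X\,\Big(\frac{\sinh(Y-X)}{Y-X}\cdot\frac{\sinh(Y+X)}{Y+X}\Big)^{-1/2}.$$

The function $H$ is analytic near the origin and even in each variable. For small $\kappa$ we thus have $H(\kappa t,\kappa)=\sum_n\kappa^{2n}p_n(t)$, uniformly on $\overline I$, where $p_n$ is an even polynomial of degree at most $2n$. Its coefficient of $t^{2n}$ is the coefficient of $X^{2n}$ in
$$H(X,0)=X\coth X=\sum_{n\ge0}\frac{4^nB_{2n}}{(2n)!}X^{2n}.$$
No Bernoulli number $B_{2n}$ vanishes, so the $p_n$ span the even polynomials. The even function $\psi(t)/\sqrt{1-t^2}$ is orthogonal to all of them, and hence $\psi=0$. $\square$

## 6 Load on a thin slotted plate

Let $P$ be a plate. Let $Q_1,\dots,Q_m$ be disjoint closed rectangles in its interior, with sides parallel to the axes. To each $Q_j$ we attach parameters $d_j,h_j,\theta_j$ and the corresponding $\omega_j,\omega_j^*$.

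The *slits* of $Q_j$ are the sets
$$\{y\in Q_j;\ y\cdot d_j^*\in\varepsilon[nh_j+\theta_j,(n+1)h_j]\},\qquad n\in\mathbb Z,$$
where we keep only those of full width $\varepsilon(h_j-\theta_j)$. Let $S^\varepsilon$ be the interior of $P$ minus all the slits. It is a cross section.

**Proposition 4** *As $\varepsilon\to0$, weakly in $H^{-1}(I)^{2\times2}$,*
$$\varepsilon F_{S^\varepsilon/\varepsilon}\rightharpoonup2\sum_{j=1}^m\big(\omega_j\,d_j\otimes d_j+\omega_j^*\,d_j^*\otimes d_j^*\big)\int_{Q_j}M_P\,dy. \tag{6.1}$$
*The same holds if the slits are cut in rectangles $Q_j^\varepsilon$, with sides parallel to the axes, which converge to $Q_j$.*

**Proof.** All the estimates below are uniform for converging rectangles, so we do not indicate their dependence on $\varepsilon$.

Both sides of (6.1) are even. We therefore fix $U$ and an even $\psi\in H^1_0(I)^2$, and put $\psi_\varepsilon=\psi(\cdot/\varepsilon)$. Let $w_\varepsilon\in\mathcal V$ be the minimizer for the body $K^\varepsilon=[-\varepsilon,\varepsilon]\times\overline{S^\varepsilon}$, and let $v_\varepsilon=U-w_\varepsilon$. By (3.2) and scaling,
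$$\varepsilon\langle F_{S^\varepsilon/\varepsilon}U,\psi\rangle=\lim_{R\to\infty}\int\chi(y/R)f_\varepsilon(y)\,dy,\qquad f_\varepsilon(y)=\int\partial_1w_\varepsilon\cdot\psi_\varepsilon'\,dx_1 .$$
The function $f_\varepsilon$ vanishes on $S^\varepsilon$. In view of (5.3), it suffices to prove
$$\int_{\mathbb R^2\setminus P}|f_\varepsilon|\to0,\qquad\int_{Q_j}f_\varepsilon\to2\,b_j\cdot\int_{Q_j}\tau. \tag{6.2}$$

**I)** We first show that
$$|w_\varepsilon-w_P|_1\le C\varepsilon^{1/4}. \tag{6.3}$$
Put $\rho=\sqrt\varepsilon$. Since $\partial P$ is smooth, there is a diffeomorphism $X_\rho$ of the plane with $\|\nabla X_\rho-\mathrm{Id}\|_\infty\le C\rho$ which maps the $2\rho$-neighborhood of $P$ into $P$. This change of variables modifies the kernel in (4.2) by $O(\rho|y-y'|^{-3})$. Let $g$ be the mollification of $g_P\circ X_\rho$ at scale $\rho$. Then $g=U$ near $P$, and
$$E(g,g)\le E(g_P,g_P)+C\rho,\qquad\|g\|_{\dot H^\sigma}\le C\rho^{1/2-\sigma}\quad(1/2\le\sigma\le2).$$

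Define $z=(-x_1\operatorname{div}g,\ g)$ for $|x_1|\le\varepsilon$, and continue $z$ by the Stokes extensions of its traces in the two remaining half spaces. Then $z\in\mathcal V$ and $z=U$ on $K^\varepsilon$. Its Dirichlet integral in the slab is at most $C(\varepsilon/\rho+\varepsilon^3/\rho^3)$. In each half space,
$$\|\nabla z\|_{L^2}\le E(g,g)^{1/2}+C\varepsilon\|\operatorname{div}g\|_{\dot H^{1/2}}\le E(g,g)^{1/2}+C\varepsilon/\rho .$$
Hence $|w_\varepsilon|_1^2\le|z|_1^2\le|w_P|_1^2+C\sqrt\varepsilon$.

The trace of $w_\varepsilon$ on $x_1=0$ is tangential, by symmetry. The trace and Poincaré inequalities in the slits give $\|v_\varepsilon(0,\cdot)\|_{L^2(P)}\le C\sqrt\varepsilon$. By (4.4),
$$(w_P,w_\varepsilon-w_P)=-2\sum_j\int_{Q_j}\tau\cdot v_\varepsilon(0,y)\,dy=O(\sqrt\varepsilon).$$
Now (6.3) follows from $|w_\varepsilon-w_P|_1^2=|w_\varepsilon|_1^2-|w_P|_1^2-2(w_P,w_\varepsilon-w_P)$.

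In particular, $\|\nabla w_\varepsilon\|_{L^2(|x_1|<\lambda\varepsilon)}\to0$ for every fixed $\lambda$.

**II)** We prove the first part of (6.2). The set $0<\operatorname{dist}(y,P)\le4\varepsilon$ has area $O(\varepsilon)$, and $\int|\psi_\varepsilon'|^2dx_1=O(1/\varepsilon)$. So this set contributes at most $C\|\nabla w_\varepsilon\|_{L^2(|x_1|<\varepsilon)}$, which tends to zero.

Let $r=2^n\varepsilon$ with $n\ge2$, and suppose $r<\operatorname{dist}(y,P)\le2r$. An integration by parts and the interior estimate for the Stokes equations give
$$|f_\varepsilon(y)|\le C\varepsilon\sup_{|x_1|<\varepsilon}|\nabla^2w_\varepsilon(x_1,y)|\le C\varepsilon r^{-5/2}\|\nabla w_\varepsilon\|_{L^2(B((0,y),r))}.$$
These points $y$ form a set of area at most $C(r+r^2)$. By the Cauchy-Schwarz inequality and Fubini's Theorem, this set contributes at most
$$C\varepsilon(r+r^2)^{1/2}r^{-3/2}\|\nabla w_\varepsilon\|_{L^2(|x_1|<r)}\le C2^{-n/2}\|\nabla w_\varepsilon\|_{L^2(|x_1|<2^n\varepsilon)}.$$
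The sum over $n$ tends to zero by dominated convergence.

**III)** We fix one rectangle $Q$ and drop its index. Write $Q=\{l_1,\dots,l_4\ge0\}$, where the $l_i$ are the signed distances to the lines carrying its sides. Let $\chi_0$ be smooth, equal to $0$ on $]-\infty,2h]$ and to $1$ on $[3h,\infty[$. We set
$$r(x_1)=\sqrt{\varepsilon^2+x_1^2},\qquad\eta(x)=\prod_{i=1}^4\chi_0\big(l_i(y)/r(x_1)\big).$$
The support of $\eta$ is bounded uniformly in $\varepsilon$. On this support, $K^\varepsilon$ coincides with the periodic array of walls. We have $|\nabla\eta|\le C/r$ and $|\nabla^2\eta|\le C/r^2$, and these derivatives are supported in
$$\mathcal N=\{x;\ y\in Q,\ \operatorname{dist}(y,\partial Q)\le3h\,r(x_1),\ |x_1|\le C\}.$$

For a function $A(t,s)$ on the cylinder, put $A^\varepsilon(x)=A(x_1/\varepsilon,\,y\cdot d^*/\varepsilon)$. The section $\mathcal N_{x_1}$ of $\mathcal N$ is covered by $O(r/\varepsilon^2)$ squares of side $h\varepsilon$. Therefore
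$$\int_{\mathcal N_{x_1}}|A^\varepsilon|^2dy\le Cr(x_1)\int_0^h|A(x_1/\varepsilon,s)|^2ds. \tag{6.4}$$

Let $\Sigma_\varepsilon=\nabla(W^\varepsilon)-\varepsilon^{-1}\Pi^\varepsilon\mathrm{Id}$ and $m_\varepsilon=\exp(\gamma|x_1|/\varepsilon)$. By (6.3) and dominated convergence,
$$\mu_\varepsilon:=\|m_\varepsilon^{-1}\nabla v_\varepsilon\|_{L^2(\mathbb R^3)}\to0 .$$
We also have
$$\|m_\varepsilon\Sigma_\varepsilon\|_{L^2(\mathcal N)}+\|\psi_\varepsilon'\|_{L^2(\mathcal N)}\le C,\qquad\|m_\varepsilon^{-1}v_\varepsilon\|_{L^2(\operatorname{supp}\eta)}\le C\varepsilon\mu_\varepsilon. \tag{6.5}$$
The first bound follows from (5.2) and (6.4). For the second, we work in each period in the variables $(t,s)$. For $|t|\le1$ we use the Poincaré inequality, since $v_\varepsilon$ vanishes on the wall. For $|t|>1$ we use the trace on $|t|=1$ and the inequality
$$\int_1^\infty\exp(-2\gamma t)|\varphi(t)-\varphi(1)|^2dt\le\gamma^{-2}\int_1^\infty\exp(-2\gamma t)|\varphi'(t)|^2dt .$$

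The field $\eta v_\varepsilon$ has compact support and vanishes on the periodic walls. It is thus a test function for the equation $-\operatorname{div}\Sigma_\varepsilon=\psi_\varepsilon''$. Using (6.5) and $\operatorname{div}v_\varepsilon=0$, we find
$$\begin{aligned}\int_Qf_\varepsilon\,dy&=-\int\partial_1(\eta v_\varepsilon)\cdot\psi_\varepsilon'\,dx+O(\mu_\varepsilon)\\&=\int\Sigma_\varepsilon:\nabla(\eta v_\varepsilon)\,dx+O(\mu_\varepsilon)\\&=-\int\eta\,\nabla(W^\varepsilon):\nabla w_\varepsilon\,dx+O(\mu_\varepsilon).\end{aligned} \tag{6.6}$$

**IV)** It remains to use the equation of $w_\varepsilon$. For a field $\Psi$ with values in $\mathbb R^2$, the field $\mathcal D\Psi=(-\operatorname{div}_y\Psi,\partial_1\Psi)$ is divergence free. Let
$$\Psi_\varepsilon(x)=\int_0^{x_1}W_y^\varepsilon(x_1',y)\,dx_1'=x_1b+\varepsilon\,\Xi^\varepsilon(x),\qquad\Xi(t,s)=\int_0^t\big(W_y(t',s)-b\big)dt'.$$
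Since $W_1=0$ on $t=0$, we have $\mathcal D\Psi_\varepsilon=W^\varepsilon$. Moreover $\Psi_\varepsilon$ vanishes on the walls. By (5.2) and the trace theorem,
$$\sup_t\int_0^h\big(|\Xi|^2+|\nabla\Xi|^2\big)ds<\infty. \tag{6.7}$$

The field
$$\Theta_\varepsilon=\mathcal D(\eta\Psi_\varepsilon)=\eta W^\varepsilon+(-\nabla_y\eta\cdot\Psi_\varepsilon,\ \partial_1\eta\,\Psi_\varepsilon)$$
belongs to $\mathcal V$ and vanishes on $K^\varepsilon$. Hence $(w_\varepsilon,\Theta_\varepsilon)=0$. With $J_\varepsilon=\nabla\Theta_\varepsilon-\eta\nabla(W^\varepsilon)$, the relation (6.6) becomes
$$\int_Qf_\varepsilon\,dy=\int J_\varepsilon:\nabla w_\varepsilon\,dx+o(1). \tag{6.8}$$

The entries of $J_\varepsilon$ are sums of terms of the forms $\partial\eta\,\partial\Psi_\varepsilon$ and $\partial^2\eta\,\Psi_\varepsilon$. By (6.4) and (6.7),
$$\int|J_\varepsilon(x_1,y)|^2dy\le\frac C{r(x_1)},\qquad\int|J_\varepsilon(x_1,y)|\,dy\le C. \tag{6.9}$$
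The first bound gives $\|J_\varepsilon\|_{L^2}^2\le C\log(1/\varepsilon)$. By (6.3), we may therefore replace $w_\varepsilon$ by $w_P$ in (6.8). Since $\nabla w_P$ is bounded on $\mathcal N$, the second bound shows that the region $|x_1|<\delta$ then contributes $O(\delta)$.

In the region $|x_1|>\delta$, the function $\eta$ converges in $C^2$ to $\eta_0=\prod_i\chi_0(l_i/|x_1|)$. By (6.7), $\Psi_\varepsilon\rightharpoonup x_1b$ in $H^1_{\rm loc}$. So $J_\varepsilon$ converges there weakly in $L^2$ to $\nabla\Theta_0$, where $\Theta_0=\mathcal D(\eta_0x_1b)$.

The field $\Theta_0$ is bounded and vanishes for $y\notin Q$. It tends to $b$ as $x_1\to0$ for $y$ interior to $Q$. Let $p_P$ be the pressure of $w_P$. By symmetry and Green's formula,
$$\int_{|x_1|>\delta}\nabla\Theta_0:\nabla w_P\,dx=-2\int_{x_1=\delta}(\partial_1w_P-p_Pe_1)\cdot\Theta_0\,dy\ \longrightarrow\ 2\,b\cdot\int_Q\tau\,dy$$
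as $\delta\to0$. Letting first $\varepsilon\to0$ and then $\delta\to0$, we obtain the second part of (6.2). $\square$

## 7 Existence of a cross section with prescribed deflection

We call *generators* the elements of $\mathcal X$ of the form
$$\pm(G\omega_{h,\theta})\,e_i\otimes e_k,\qquad i,k\in\{2,3\},\quad0<\theta<h .$$
By Lemma 3 and the density of $\mathcal X\cap H^3$ in $\mathcal X$, their combinations with positive coefficients form a dense linear subspace of $\mathcal X$.

**Lemma 4** *Let $Y_1,\dots,Y_m$ be generators, let $\mathcal A\subset\,]0,\infty[^m$ be compact and let $\delta>0$. There is $c>0$ with the following property. For every sufficiently small $\varepsilon$ there are cross sections $S(\varepsilon,a)$, $a\in\mathcal A$, such that $a\mapsto Z_{S(\varepsilon,a)}$ is continuous and*
$$\Big\|c\,\varepsilon Z_{S(\varepsilon,a)}-\sum_ja_jY_j\Big\|_{C^2}<\delta\qquad\text{for all }a\in\mathcal A .$$

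**Proof.** Write $Y_j=(G\omega_j)A_j$ with $A_j=\pm d_j\otimes e_{k_j}$. This determines the parameters $d_j,h_j,\theta_j$, and
$$\big(\omega_j\,d_j\otimes d_j+\omega_j^*\,d_j^*\otimes d_j^*\big)A_j=\omega_jA_j. \tag{7.1}$$

Choose distinct points $y_j$ and apply Proposition 3 with a tolerance $\delta'$. Let $Q_j(a)$ be the rectangle centered at $y_j$, of length $\rho c_ja_j$ in the direction $d_j$ and of width $\rho$. Fix $\rho$ so small that, for all $a\in\mathcal A$, these rectangles are disjoint, lie in the interior of $P$ and satisfy
$$\Big|\rho^{-2}\int_{Q_j(a)}M_P\,dy-a_jA_j\Big|\le2\delta'a_j .$$
Let $F^\infty(a)$ be the right side of (6.1) and let $c=1/(2\rho^2)$. By (7.1),
$$\Big\|c\,GF^\infty(a)-\sum_ja_jY_j\Big\|_{C^2}\le C\delta',$$
where $C$ depends only on $\mathcal A$ and on the generators. We take $\delta'$ such that $C\delta'<\delta/2$.

Let $S(\varepsilon,a)=S^\varepsilon/\varepsilon$ be the section built on these rectangles. If $\varepsilon_n\to0$ and $a^n\to a$, then Proposition 4 and the compactness of $G$ give $\varepsilon_nZ_{S(\varepsilon_n,a^n)}\to GF^\infty(a)$ in $\mathcal X$. Since $F^\infty$ is continuous, the convergence is uniform on $\mathcal A$. This proves the inequality.

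For fixed $\varepsilon$, replacing $a$ by a nearby $a'$ only changes the lengths of the slits. This change is effected by a diffeomorphism of the plane with gradient $\mathrm{Id}+O(|a-a'|)$. The continuity follows from Lemma 1. $\square$

**Theorem 1** *i) For every $Z\in\mathcal X$ and every $\delta>0$, there are a simply connected cross section $S$ with analytic boundary and a number $c>0$ such that*
$$\|cZ_S-Z\|_{C^2}<\delta .$$

*ii) Let $\Lambda:\mathcal X\to\mathbb R^n$ be linear, continuous and onto. For every $\xi\in\mathbb R^n$ there is a cross section $S$, possibly with holes, such that $\Lambda Z_S=\xi$. In particular, given $0\le t_1<\dots<t_k<1$ and arbitrary real $2\times2$ matrices $A_1,\dots,A_k$, there is a cross section with $Z_S(t_i)=A_i$ for all $i$.*

**Proof.** **I)** Approximate $Z$ by a positive combination of generators, and apply Lemma 4 with $\mathcal A$ reduced to one point. We obtain the inequality of i) for a section $S$ bounded by finitely many circles and rectangles.

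**II)** Remove from this $S$ finitely many polygonal arcs, so as to leave a simply connected domain $S'$. Let $S_n$ be the image of the disc of radius $1-1/n$ under a conformal map of the unit disc onto $S'$. The $S_n$ are simply connected, have analytic boundaries and increase to $S'$.

Let $w_n$ and $w$ be the minimizers for the straight cables of sections $S_n$ and $S$. We have $|w_n|_1\le|w|_1$. Every weak limit point of $(w_n)$ equals $U$ almost everywhere on $I\times S$, so it is $w$ by minimality.

Let $\chi\in C_c^\infty(\mathbb R^2)$ equal one near $\overline S$, and let $\Phi=\nabla_y^\perp(\chi(y)\,\psi(x_1)\wedge y)$. Then
$$\langle F_{S_n}U,\psi\rangle=(w_n,\Phi)\to(w,\Phi)=\langle F_SU,\psi\rangle .$$
Hence $Z_{S_n}\to Z_S$ in $\mathcal X$, and i) is proved.

**III)** The span of the generators is dense, so there are generators $Y_1,\dots,Y_n$ whose images under $\Lambda$ form a basis of $\mathbb R^n$. Put $Y_{n+j}=-Y_j$. For $z=\sum_jz_j\Lambda Y_j$ in the closed unit ball, set
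$$a_j(z)=C_0+z_j,\qquad a_{n+j}(z)=C_0,$$
where $C_0$ is so large that all these numbers are at least one. Then $\Lambda\sum_{j=1}^{2n}a_j(z)Y_j=z$.

By Lemma 4, there is $c>0$ such that, for all small $\varepsilon$, the map
$$\varphi_\varepsilon(z)=c\,\varepsilon\,\Lambda Z_{S(\varepsilon,a(z))}$$
is continuous and satisfies $|\varphi_\varepsilon(z)-z|\le1/2$ on the unit ball. Take $\varepsilon$ so small that also $c\varepsilon|\xi|\le1/2$. The map $z\mapsto z-\varphi_\varepsilon(z)+c\varepsilon\xi$ sends the ball into itself. By Brouwer's Theorem it has a fixed point $z$, and then $\Lambda Z_{S(\varepsilon,a(z))}=\xi$. $\square$

**Corollary 1** *For every $\alpha>0$ there are a simply connected cross section with analytic boundary and $U_1>0$ with the following property. For every wind $U\in\mathbb R^2$ with $0<|U|\le U_1$ and every $x_1\in I$, the displacement $u_U(x_1)$ is nonzero and makes an angle less than $\alpha$ with $-U$.*

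**Proof.** Apply Theorem 1 i) to $Z=-(1-x_1^2)^2\,\mathrm{Id}$. By (2.1) and (3.3),
$$\big|c\,u_U(x_1)+(1-x_1^2)^2U\big|\le(\delta+cC|U|)\,(1-x_1^2)^2|U| .$$
Choose first $\delta$ and then $U_1$ small enough. $\square$

**Remark.** The total force on the body has scalar product $|w|_1^2>0$ with $U$. This does not contradict Corollary 1, because the force on the fixed end faces is taken by the supports and does not bend the cable.

**Remark.** We do not claim that a beam equation accurately describes a real solid as wide as our sections. The phenomenon, however, lies in the fluid. For $\psi\in H^2_0(I)$ we have $\langle F_S,\psi\rangle=\int Z_S''\psi''$. So Theorem 1 ii) shows that the lateral load on a rigid straight prism can be given arbitrary values against finitely many independent even functions $\psi\in H_0^2(I)$.

**Remark.** Reversed friction in Stokes flow is classical near corners and in grooves [12]. Proposition 3 obtains it on a flat surface. The shear flow past one hole in a plane was studied in [4], and the fact that products of positive definite matrices can reverse directions is known from [1]. The splitting of the flow over a grooved wall into a Laplace problem and a plane Stokes problem is used in [10]. Steps III and IV of Proposition 4 follow Tartar's method of oscillating test functions [14], with boundary layer correctors of the kind used in [9]. We know of no earlier description of the deflections attainable by varying the cross section.

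**Remark.** It remains open whether a cable with convex cross section always bends downwind in a weak wind. The smallest ratio of diameter to span which permits upwind bending is also unknown. It is positive by Proposition 2.

## Conclusions

In a weak transverse Stokes wind, a sufficiently thin clamped cable bends downwind, with a limiting profile independent of the shape of its section.

When the size of the section is free, the first order response can be designed. Every clamped profile symmetric about midspan is approximated up to a positive factor, and finitely many of its values can be attained exactly. In particular, the cable can bend into the wind along its whole length, from whichever transverse direction the wind blows.
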